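Claude

*Autonomous unpublished manuscript*

*Research Article*

# The Critical Angle of Complex Learning Rates in Online Gradient Training

We study the cyclic online gradient algorithm with predetermined complex learning rates in a sector $|\arg\eta|\le\theta<\pi/2$. The sample gradients are assumed holomorphic. This covers complex-valued networks with linear activation, and networks with analytic activation once their real parameters are complexified. We show that $\pi/4$ is a critical angle. On a fixed time interval, $m$ online cycles can follow the batch gradient flow with a worst-case error of exact order $1/m$ if $\theta<\pi/4$, of exact order $1/m^2$ if $\theta=\pi/4$, and below every power of $1/m$ if $\theta>\pi/4$. For linear networks with bounded rates and condition bound $\varepsilon^{-\delta}$, finding the minimizer to accuracy $\varepsilon$ takes at most $\varepsilon^{-\delta-o(1)}$ cycles above the critical angle and at least $c/\varepsilon$ cycles below it. The main tool is a sharp composition theorem: a one-step method of order $r$ can be raised to any order $p$ by $\exp(O(\log^3p))$ substeps lying in any given sector of half-angle greater than $\pi/(2r+2)$. In particular, there are splitting methods of every order whose coefficients all have positive real part.

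## 1. Introduction

Online gradient training stores nothing but the weights, and it pays for this with a slow final phase. If the samples cannot all be fitted, their individual gradients need not vanish at a minimum, and the learning rate is usually made to tend to zero. On smooth strongly convex problems, the standard positive rates give a distance of order $1/m$ from the minimizer after $m$ cycles [1, 2]. Lower bounds of this order for constant rates are proved in [3, 4]. Geometric convergence can be restored by storing gradients [5].

For complex-valued neural networks, Zhang, Xu, and Wang [6] analyzed the online split-complex gradient (OSCG) algorithm with the positive rates $1/\eta_{m+1}=1/\eta_m+N$ used in [7]. They obtained monotonicity and convergence results, and offered their similarity to the batch results as an explanation of how the two modes are related. Zhang and Mandic [8] later asked whether a complex stepsize is an advantage in complex-valued learning.

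We treat these two questions together: how closely can online training follow batch training, and how far from the positive axis must the rates be allowed to go? We keep the rates in the right half-plane, since for a linear neuron this is the condition under which a small update reduces the error on the sample presented. We find that the answer changes abruptly at the angle $\pi/4$.

The underlying problem also arises in numerical integration. Composition with complex substeps raises the order of a method [9]; see [10] for Euler's method. Parabolic equations require the substeps to have positive real part, and this constraint has been the obstacle. Castella et al. [11] and Hansen and Ostermann [12] reached order 14. Blanes et al. [13] proved that the recursion used in those papers stops there, because the arguments of the substeps accumulate. They constructed a method of order 16, and left open whether every order is possible even if only one of the two split operators is constrained. Beauchard, Laurent, and Marbach [14] answered this one-sided question by control theory, with unrestricted complex coefficients for the other operator. We know of no earlier construction of all orders with every coefficient constrained. Theorem 3.4 gives one, with the optimal angle for compositions and a quasi-polynomial number of substeps. For recent work on the length of product formulas in the unitary setting, where backward steps are allowed, see [15].

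Section 2 describes the networks and the algorithm. The results are stated in Section 3 and proved in Section 4. Section 5 contains an example, and Section 6 discusses the limits of the results.

## 2. Network Structure and Learning Method

The network of [6] has a weight vector $\mathbf w=\mathbf w^R+i\mathbf w^I\in\mathbb C^L$ and a real activation function $f$. For samples $(\mathbf z^q,d^q)\in\mathbb C^L\times\mathbb C$, $1\le q\le Q$, put

$$U^q=\sum_{l=1}^Lw_lz_l^q,\qquad E_q=\tfrac12\bigl|f(\operatorname{Re}U^q)+if(\operatorname{Im}U^q)-d^q\bigr|^2,\qquad E=\sum_{q=1}^QE_q. \tag{2.1}$$

The OSCG algorithm takes a gradient step for each $E_q$ in turn. It has the form

$$\mathbf v^{mQ+q}=\mathbf v^{mQ+q-1}-\eta_m\,\mathbf g_q(\mathbf v^{mQ+q-1}),\qquad m=0,1,\dots,\quad q=1,\dots,Q. \tag{2.2}$$

We study (2.2) with holomorphic maps $\mathbf g_q$ and complex rates $\eta_m$. There are two main cases.

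**(I) Linear activation.** If $f(t)=t$, take $\mathbf v=\mathbf w$ and $\mathbf g_q=(U^q-d^q)\overline{\mathbf z^q}$. Complex rates need no extra storage. An update multiplies the residual $U^q-d^q$ by $1-\eta_m\|\mathbf z^q\|^2$.

**(II) Real-analytic activation.** Let $\mathbf v=(\mathbf w^R,\mathbf w^I)$, and let $\mathbf g_q$ be the holomorphic extension of $\nabla E_q$. The same definition applies to networks with hidden layers. With real rates, (2.2) is the OSCG algorithm. With complex rates the entries of $\mathbf v$ become complex, which doubles the storage.

Case (II) differs from multiplying the nonholomorphic split gradient by a complex number. Our upper bounds do not cover that variant.

The rates are taken from the sector

$$S_\theta=\{te^{i\phi}:t\ge0,\ |\phi|\le\theta\},\qquad 0\le\theta<\pi/2. \tag{2.3}$$

Put $\mathbf g=\sum_q\mathbf g_q$, and let $\varphi_t$ be the flow of $\dot{\mathbf v}=-\mathbf g(\mathbf v)$. We call $\gamma(t)=\varphi_t(\mathbf v^0)$ the *batch trajectory*, since it is the limit of batch training as the rate tends to zero. We use the following assumptions.

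**(A1)** The batch trajectory exists on $J=[0,T]$ or $J=[0,\infty)$. There are $\rho,\Lambda>0$ such that each $\mathbf g_q$ is holomorphic on the complex $\rho$-neighborhood of $\gamma(J)$ and satisfies $\|\mathbf g_q\|\le b_q$ there, where $\sum_qb_q\le\Lambda\rho$.

**(A2)** We have $J=[0,\infty)$ and $\gamma(t)\to\mathbf v^*$, and the matrix $\mathbf g'(\mathbf v^*)$ is Hermitian positive definite.

In cases (I) and (II), (A1) holds whenever $\gamma(J)$ is bounded. Assumption (A2) says that the batch trajectory tends to a nondegenerate local minimum. The letters $c,C$ denote positive constants which may change from line to line.

## 3. Main Results

Fix an integer $r\ge1$. Let $Y_d$, for $d=1$ and $d\ge r+1$, be noncommuting variables, with $Y_d$ of degree $d$. Put

$$Y(a)=aY_1+\sum_{d\ge r+1}a^dY_d. \tag{3.1}$$

A *pattern* is a finite sequence $\alpha=(\alpha_1,\dots,\alpha_k)$ of complex numbers. It *raises order $r$ to order $p$* if

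$$e^{Y(\alpha_1)}\cdots e^{Y(\alpha_k)}=e^{Y_1}\quad\text{modulo terms of degree greater than }p. \tag{3.2}$$

For $r=1$ we simply say that $\alpha$ *has order $p$*. Equation (3.2) implies $\sum_j\alpha_j=1$. It is the usual order condition for composing an arbitrary one-step method of order $r$, and one cycle of (2.2) is a method of order 1.

The first lemma finds the angle, with no bound on the length of the pattern.

**Lemma 3.1.** *If $\pi/(2r+2)<\theta<\pi/2$, then for every $p$ some pattern in $S_\theta$ raises order $r$ to order $p$.*

The next two lemmas allow us to double the order while widening the sector very little. In both, $0<\vartheta\le1/2$, the integers $n,d_0$ satisfy $n\ge d_0\ge16/\sin\vartheta$, and $K=\{a\in S_\vartheta:|a|\le1\}$.

**Lemma 3.2.** *Every complex polynomial $F(a)=\sum_{d=d_0}^nF_da^d$ satisfies*

$$\max_K|F|\le64(2n)^{2d_0}\max_K\operatorname{Re}F. \tag{3.3}$$

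**Lemma 3.3.** *There is a pattern $\alpha$ in $S_\vartheta$, with sum 1 and length at most $n^{Cd_0}$ for an absolute constant $C$, such that*

$$\sum_jc_j^{\,l}\alpha_j^d=0\qquad(0\le l\le n,\ d_0\le d\le n),\qquad\text{where }c_j=\alpha_1+\dots+\alpha_{j-1}. \tag{3.4}$$

These lemmas lead to the composition theorem.

**Theorem 3.4.** *Let $r\ge1$ and $0\le\theta<\pi/2$. Patterns in $S_\theta$ raise order $r$ to every order if and only if*

$$\theta>\frac{\pi}{2r+2}. \tag{3.5}$$

*In that case each order $p\ge2$ is reached with length at most $\exp(C\log^3p)$, where $C$ depends only on $r$ and $\theta$.*

For example, the Strang splitting $e^{hB/2}e^{hA}e^{hB/2}$ has $r=2$. Hence for every $\theta\in(\pi/6,\pi/2)$ there are splittings of $e^{h(A+B)}$ of every order with all coefficients of both $A$ and $B$ in $S_\theta$.

The following lemma turns the formal identity (3.2) into an estimate for the algorithm.

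**Lemma 3.5.** *Suppose (A1) holds. Let $\alpha$ be a pattern of order $p$ in $S_\theta$, let $h>0$, and assume $x:=4\Lambda h/\cos\theta\le1$. Let $\Psi$ be the map given by the cycles with rates $h\alpha_1,\dots,h\alpha_k$. If $\mathbf v$ is at distance less than $\rho/2$ from $\gamma(J)$, then these cycles are defined, their iterates stay within $\rho x/4$ of $\mathbf v$, and*

$$\|\Psi(\mathbf v)-\varphi_h(\mathbf v)\|\le\rho x^{p+1}. \tag{3.6}$$

*If $R$ is a positive integer, $[t,t+Rh]\subset J$, and $e^{2\Lambda Rh}(\|\mathbf v-\gamma(t)\|+R\rho x^{p+1})<\rho/2$, then*

$$\|\Psi^R(\mathbf v)-\varphi_{Rh}(\mathbf v)\|\le e^{2\Lambda Rh}R\rho x^{p+1}. \tag{3.7}$$

To compare the online and batch modes, define

$$D_\theta(m)=\inf_{\eta_0,\dots,\eta_{m-1}\in S_\theta}\ \sup\ \|\mathbf v^{mQ}-\gamma(1)\|. \tag{3.8}$$

The supremum is over all problems, in any dimension and with any $Q$, that satisfy (A1) with $T=\rho=\Lambda=1$. An undefined iterate counts as an infinite error.

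**Theorem 3.6.** *For all sufficiently large $m$, with constants depending only on $\theta$,*

$$\begin{aligned}
c/m\le D_\theta(m)&\le C/m&&\text{if }0\le\theta<\pi/4,\\
c/m^2\le D_\theta(m)&\le C/m^2&&\text{if }\theta=\pi/4,\\
D_\theta(m)&\le\exp\bigl(-e^{c(\log m)^{1/3}}\bigr)&&\text{if }\pi/4<\theta<\pi/2.
\end{aligned} \tag{3.9}$$

*The lower bounds hold already for networks of type (I).*

We next consider convergence to a minimum. Fix $\theta\in(\pi/4,\pi/2)$, and let $\alpha^{(p)}$ be the pattern of order $p$ from Theorem 3.4. *Stage $p$* consists of the rates $\alpha^{(p)}/p$, repeated $p$ times. The stages depend only on $\theta$.

**Theorem 3.7.** *Suppose (A1) and (A2) hold and $\pi/4<\theta<\pi/2$. Run (2.2) through the stages $N,N+1,\dots$, and let $m_j$ be the number of cycles in the first $j$ stages. There is $\tilde N$ such that, for every $N\ge\tilde N$, one has $\mathbf v^n\to\mathbf v^*$ and*

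$$\|\mathbf v^{m_jQ}-\mathbf v^*\|\le\exp\bigl(-e^{c(\log m_j)^{1/3}}\bigr)\quad\text{for all sufficiently large }j. \tag{3.10}$$

The last theorem shows that the same angle is critical for minimization. For $\kappa\ge1$, consider the problems of type (I) with

$$\sum_q\|\mathbf z^q\|^2\le1,\qquad\sum_q|d^q|^2\le1,\qquad\|\mathbf w^0\|\le1,\qquad H:=\sum_q\overline{\mathbf z^q}(\mathbf z^q)^T\succeq\kappa^{-1}I. \tag{3.11}$$

Let $m_\theta(\kappa,\varepsilon)$ be the least $m$ for which some rates $\eta_0,\dots,\eta_{m-1}\in S_\theta$, of modulus at most 1, give $\|\mathbf w^{mQ}-\mathbf w^*\|\le\varepsilon$ on all these problems. Here $\mathbf w^*$ is the minimizer of $E$.

**Theorem 3.8.** *If $\pi/4<\theta<\pi/2$ and $0<\varepsilon\le1/100$, then*

$$m_\theta(\kappa,\varepsilon)\le\kappa\exp\bigl(C(\log\log(\kappa/\varepsilon))^3\bigr),\qquad C=C(\theta). \tag{3.12}$$

*If $\theta<\pi/4$ and $\delta>0$, then for all sufficiently small $\varepsilon$,*

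$$m_\theta(\varepsilon^{-\delta},\varepsilon)\ge c/\varepsilon,\qquad c=c(\theta,\delta). \tag{3.13}$$

## 4. Proofs

*Proof of Lemma 3.1.* We convexify the admissible directions, as in geometric control theory [16], and then use standard facts on algebraic groups [17]. Controllability with complex controls was applied to splitting methods in [14].

Assume $p>r$ and work modulo degree greater than $p$. Let $\mathcal U$ be the complex span of the $Y_d$, and let $\mathcal U'$ be the span of those with $d>1$. The Lie algebra generated by $\mathcal U$ is $\mathbb CY_1\oplus\mathfrak h$, where the ideal $\mathfrak h$ is generated as a Lie algebra by the elements $(\operatorname{ad}Y_1)^lu$, $u\in\mathcal U'$. Put $\mathcal G=\exp(\mathbb CY_1\oplus\mathfrak h)$ and $\mathcal H=\exp\mathfrak h$. Both $\exp$ and $\log$ are polynomial maps.

Let $\Sigma\subset\mathcal G$ be the semigroup generated by the elements $e^{tY(a)}$ with $a\in S_\theta$ and rational $t>0$. We shall use the algebra automorphisms

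$$\Xi_h:Y_d\mapsto h^{d-1}Y_d\qquad(h>0). \tag{4.1}$$

They fix $Y_1$ and satisfy $\Xi_h(hY(a))=Y(ha)$.

*Step 1: it suffices to show that $e^{sY_1}\in\Sigma$ for some $s>0$.* Clearing denominators, we can then write $e^{sY_1}=\prod_je^{hY(a_j)}$ with a single $h$. Applying $\Xi_h$ gives $e^{sY_1}=\prod_je^{Y(ha_j)}$. The substitution $Y_d\mapsto s^{-d}Y_d$ now gives (3.2) with $\alpha_j=ha_j/s$.

*Step 2: $Y_1$ is an interior point of the convex cone $\mathcal W\subset\mathcal U$ generated by $Y(S_\theta)$.* Otherwise there is a nonzero complex linear functional $\ell$ with $\operatorname{Re}\ell\le0$ on $\mathcal W$ and $\operatorname{Re}\ell(Y_1)\ge0$. Let $\ell_da^d$ be the lowest nonzero term of the polynomial $\ell(Y(a))$. Letting $a\to0$ along rays gives $\operatorname{Re}(\ell_de^{id\phi})\le0$ for $|\phi|\le\theta$. If $d=1$, the choices $\phi=\pm\theta$ and the inequality $\operatorname{Re}\ell_1\ge0$ force $\ell_1=0$. If $d\ge r+1$, the angles $d\phi$ fill an interval of length greater than $\pi$. Both cases are impossible.

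By the Lie product formula, the closure $\overline\Sigma$ contains $e^w$ for every $w\in\mathcal W$.

*Step 3: a rank principle.* Consider a family of polynomial maps from complex vector spaces into $\mathcal G$, each sending $0$ to $1$. Let $\mathfrak k$ be the Lie algebra generated by the logarithms of their values. We claim that some finite product of these maps, in independent variables, has rank $\dim\mathfrak k$ on a nonempty Zariski open set.

Choose a product for which the Zariski closure $Z$ of the image has maximal dimension. It is irreducible and contains $1$. Appending a factor gives an irreducible closed set containing $Z$, hence $Z$ itself. So $Zg\subset Z$ for every value $g$ of a map in the family. It follows that $Zg^t\subset Z$ for all positive integers $t$, and then for all complex $t$, since $g^t$ is polynomial in $t$. These one-parameter groups generate $\exp\mathfrak k$, so $Z=\exp\mathfrak k$. A dominant polynomial map over $\mathbb C$ has generically full rank, which proves the claim.

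Apply the claim to the map $a\mapsto e^{Y(a)}$. A nonempty Zariski open set is dense, so it contains points whose coordinates are arbitrarily small and interior to $S_\theta$. Therefore every neighborhood of $1$ in $\mathcal G$ contains a nonempty open subset of $\Sigma$.

*Step 4: some $e^{sY_1}$ with $s>0$ is an interior point of $\overline\Sigma$.* For $\tau\in\mathbb C^k$ and $u\in(\mathcal U')^k$, define

$$P_\tau(u)=e^{\tau_1Y_1+u_1}\cdots e^{\tau_kY_1+u_k}\,e^{-(\tau_1+\dots+\tau_k)Y_1}\in\mathcal H. \tag{4.2}$$

Apply Step 3 to the maps $u\mapsto e^{tY_1}e^ue^{-tY_1}$ on $\mathcal U'$, indexed by $t\in\mathbb C$. Here $\mathfrak k=\mathfrak h$, and any product of these maps is a restriction of some $P_\tau$. So, for some $k$, a minor of size $\dim\mathfrak h$ of $\partial_u\log P_\tau(u)$ is a nonzero polynomial in $(\tau,u)$. Fix $\tau$ with positive real entries for which this minor is not identically zero in $u$, and put $T=\sum_j\tau_j$.

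By Chevalley's theorem, the values of $P_\tau$ at points of full rank include a nonempty Zariski open set $O\subset\mathcal H$. This set meets the Zariski open set $(e^{TY_1}Oe^{-TY_1})^{-1}$. Hence there is a point $(u,u')$ at which $P_{(\tau,\tau)}$ has full rank and

$$P_{(\tau,\tau)}(u,u')=P_\tau(u)\,e^{TY_1}P_\tau(u')e^{-TY_1}=1. \tag{4.3}$$

Since $\Xi_hP_\tau(u)=P_\tau(\Xi_hu)$, the point $(\Xi_hu,\Xi_hu')$ has the same two properties. It tends to zero as $h\to0$. By Step 2 we may therefore assume that all the exponents $\tau_jY_1+u_j$ and $\tau_jY_1+u_j'$ are interior to $\mathcal W$.

At these exponents, the map $(w_1,\dots,w_{2k})\mapsto\prod_je^{w_j}$ from $\mathcal U^{2k}$ to $\mathcal G$ takes the value $g=e^{2TY_1}$. It is a submersion there, because the $\mathcal U'$ directions give the tangent space of the coset $\mathcal Hg$ and a $Y_1$ direction is transversal to that coset. Thus $g$ is interior to $\overline\Sigma$.

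Finally, Step 3 provides a nonempty open set $O'\subset\Sigma$ so close to $1$ that $g(O')^{-1}\subset\overline\Sigma$. Being open, $g(O')^{-1}$ meets $\Sigma$. Hence $g\in\Sigma O'\subset\Sigma$, and Step 1 applies. $\square$

*Proof of Lemma 3.2.* Put $\lambda=2n^2$. Markov's inequality states that a polynomial $P$ of degree at most $n$ satisfies $\max|P'|\le\lambda\max|P|$ on any segment of length 1. The set $K$ is a union of such segments. With $M=\max_K|F|$, repeated use of this inequality and Taylor's formula give

$$|F'(a)|\le\lambda M,\qquad|F(a)|\le(\lambda|a|)^dM\qquad(a\in K,\ d\le d_0). \tag{4.4}$$

By homogeneity it suffices to prove $M\le64(2\lambda)^{d_0}$ when $\operatorname{Re}F\le1$ on $K$. We may assume $M\ge4$.

The set $K$ is convex, has diameter 1, and contains the disc with center $1/2$ and radius $\frac12\sin\vartheta$. For $a\in K$ and $0<t\le1$, it therefore contains the disc with center $a_t=(1-t)a+t/2$ and radius $\frac t2\sin\vartheta$. The function $G=1-F$ has positive real part inside $K$. Carathéodory's derivative estimate on this disc gives

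$$|G'(a_t)|\le\frac{4\operatorname{Re}G(a_t)}{t\sin\vartheta}\le\frac{d_0}{4t}|G(a_t)|.$$

Integrating the derivative of $\log|G(a_t)|$ from $t$ to 1, we obtain

$$|G(a_t)|\le t^{-d_0/2}|G(b_t)|\qquad(a,b\in K). \tag{4.5}$$

Take $t=M^{-1/d_0}/(2\lambda)$, $b=0$, and $a$ with $|F(a)|=M$. By (4.4), $|F(a_t)|\ge M/2$ and $|F(b_t)|\le1$. So (4.5) yields $M/4\le2(2\lambda)^{d_0/2}M^{1/2}$, as required. $\square$

*Proof of Lemma 3.3.* We first solve a relaxed problem with some room to spare, and then remove the error by a fixed point argument. Topological arguments of this kind are familiar from equal-weight quadrature [18].

Let $\mathcal V$ be the complex span of the monomials $t^la^d$, $0\le l\le n$, $d_0\le d\le n$, with the maximum norm on $[0,1]\times K$. Give $\mathcal V^*$ the dual norm, and keep $\lambda=2n^2$. If $\|F\|\le1$, Markov's inequality shows that $F$ is $\lambda$-Lipschitz in each variable and that $\|\partial_t^lF\|\le\lambda^l$. Taylor expansion in $t$ and (4.4) then give

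$$|F(t,a)|\le e(\lambda|a|)^2\qquad\text{if }a\in K,\ t\in\mathbb C,\ \operatorname{dist}(t,[0,1])\le1/\lambda. \tag{4.6}$$

Define $\sigma$ by $16\lambda\sigma=1/(64(2n)^{2d_0})$. Choose a $(\sigma/\lambda)$-net $a_1,\dots,a_P$ in $K$ with $P\le C(\lambda/\sigma)^2$. Put

$$B=\lceil(2P+26\lambda^2)/\sigma\rceil,\qquad t_k=(k-1)/B\quad(1\le k\le B).$$

For a nonnegative $B\times P$ matrix $\nu$ with row sums 1, define $\ell_\nu\in\mathcal V^*$ by

$$\ell_\nu(F)=\frac1B\sum_{k,j}\nu_{kj}F(t_k,a_j). \tag{4.7}$$

Let $\|F\|=1$. Then $\max_a|F(t,a)|\ge1/2$ on an interval of length $1/(2\lambda)$, which contains at least $B/(4\lambda)$ of the $t_k$. At these points Lemma 3.2 gives $\max_a\operatorname{Re}F(t_k,a)\ge8\lambda\sigma$. At the other points this maximum is nonnegative. Passing to the net loses at most $\sigma$, so

$$\max_\nu\operatorname{Re}\ell_\nu(F)\ge2\sigma-\sigma=\sigma.$$

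By the separation theorem, the polytope $\{\ell_\nu\}$ contains the closed ball $\mathcal B$ of radius $\sigma$ about $0$. Triangulate the polytope, choose a matrix $\nu$ over each vertex, and interpolate affinely. This gives a continuous map $\ell\mapsto\nu(\ell)$ on $\mathcal B$ with $\ell_{\nu(\ell)}=\ell$.

We now turn $\nu$ into a pattern. For each $k$, consider the step function on $[0,B]$ that takes the values $a_1,\dots,a_P$ on consecutive intervals of lengths $B\nu_{k1},\dots,B\nu_{kP}$. Let $b_{ks}\in K$ be its mean over $[s-1,s]$, $1\le s\le B$. For the pairs $(k,s)$ in lexicographic order, write down $b_{ks}$ followed by $B$ copies of $(2-b_{ks})/B$. These copies lie in $K$, since $\operatorname{Re}(2-b_{ks})\ge1$, $|\operatorname{Im}b_{ks}|\le\sin\vartheta$, and $B\ge3$.

The resulting pattern $\alpha$ depends continuously on $\nu$. It has sum $2B^2$ and length $B^2(B+1)\le n^{Cd_0}$. With $c_j$ as in (3.4), put

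$$\tilde\ell_\nu(F)=B^{-2}\sum_jF\bigl(c_j/(2B^2),\alpha_j\bigr).$$

For $\|F\|\le1$, the difference between $\tilde\ell_\nu(F)$ and $\ell_\nu(F)$ has three sources.

- At the entry $b_{ks}$, the first argument of $F$ is $t_k+(s-1)/B^2$. Replacing it by $t_k$ changes the total by at most $\lambda/B$.
- Each step function is constant on all but at most $P$ of the unit intervals. Taking means therefore changes the total by at most $2P/B$.
- At the entries $(2-b_{ks})/B$, the first argument is within $B^{-2}$ of $[0,1]$. By (4.6), these entries contribute at most $9e\lambda^2/B$.

Thus $\|\tilde\ell_\nu-\ell_\nu\|\le\sigma$. The continuous map $\ell\mapsto\ell-\tilde\ell_{\nu(\ell)}$ sends $\mathcal B$ into itself and has a fixed point by Brouwer's theorem. At that point $\tilde\ell_\nu=0$, which is (3.4). Dividing the pattern by $2B^2$ preserves these homogeneous equations and makes the sum 1. $\square$

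*Proof of Theorem 3.4.* The necessity rests on an observation also used in [13, Lemma 2.2]. If $p\ge r+2$, the coefficients of $Y_{r+1}$ and $Y_{r+2}$ in (3.2) give $\sum_j\alpha_j^{r+1}=\sum_j\alpha_j^{r+2}=0$. Suppose $\theta\le\pi/(2r+2)$. The first equation forces every nonzero $\alpha_j$ to have argument $\pm\pi/(2r+2)$. Then each nonzero $\alpha_j^{r+2}$ has negative real part, which contradicts the second equation.

Now assume (3.5). Choose $0<\epsilon\le1/4$ with $\theta-2\epsilon>\pi/(2r+2)$. Choose $j_0$ so that

$$\sum_{j>j_0}j^{-2}\le\epsilon,\qquad\lceil16/\sin(j^{-2})\rceil\le2^{j-1}\quad(j>j_0).$$

By Lemma 3.1, fix a pattern in $S_{\theta-2\epsilon}$ that reaches order $2^{j_0}$. Given $p>2^{j_0}$, put $j_1=\lceil\log_2p\rceil$. We double the order for $j=j_0+1,\dots,j_1$.

Suppose $\beta$ reaches order $2^{j-1}$. Modulo degree greater than $2^j$, its product in (3.2) is $(1+\sum_dZ_d)e^{Y_1}$, where $Z_d$ is homogeneous of degree $d$ and $2^{j-1}<d\le2^j$. Take $\alpha$ from Lemma 3.3 with

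$$\vartheta=\vartheta_j:=j^{-2}+\epsilon/j_1,\qquad n=2^j,\qquad d_0=\lceil16/\sin\vartheta_j\rceil\le2^{j-1}.$$

Concatenate the patterns $\alpha_1\beta,\alpha_2\beta,\dots$. Any term containing two factors $Z_d$ vanishes, so the new product is

$$\prod_k\Bigl[\Bigl(1+\sum_d\alpha_k^dZ_d\Bigr)e^{\alpha_kY_1}\Bigr]=\Bigl(1+\sum_{l,d}\frac1{l!}\Bigl(\sum_kc_k^{\,l}\alpha_k^d\Bigr)(\operatorname{ad}Y_1)^lZ_d\Bigr)e^{Y_1}=e^{Y_1}. \tag{4.8}$$

The new pattern therefore reaches order $2^j$.

This step increases the half-angle by at most $\vartheta_j$, and $\sum_j\vartheta_j\le2\epsilon$. So the final pattern lies in $S_\theta$. Since $d_0\le Cj_1$, each step multiplies the length by at most $\exp(Cj_1^2)$. There are at most $j_1$ steps, which gives the stated bound. $\square$

*Proof of Lemma 3.5.* Since $\sum_j\alpha_j=1$, we have $\sum_j|\alpha_j|\le1/\cos\theta$. Let $h$ be complex for the moment, with $|h|\le h_0:=\cos\theta/(4\Lambda)$. By (A1) and induction over the updates, the total displacement is at most $|h|\Lambda\rho/\cos\theta\le\rho/4$. So $\Psi(\mathbf v)$ is defined and holomorphic in $h$. By Cauchy's existence theorem the same is true of $\varphi_h(\mathbf v)$, which also stays within $\rho/4$ of $\mathbf v$.

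Let $\Phi_\eta$ be one cycle with rate $\eta$. Its action on holomorphic germs $u$ has a formal expansion

$$u\circ\Phi_\eta=\exp\Bigl(\sum_{d\ge1}\eta^dy_d\Bigr)u,$$

where the $y_d$ are differential operators and $y_1u=-u'\mathbf g$. Substituting $Y_d\mapsto h^dy_d$ in (3.2) and taking for $u$ the coordinate functions shows that $\Psi(\mathbf v)-\varphi_h(\mathbf v)=O(h^{p+1})$. The Schwarz lemma on the disc $|h|\le h_0$ gives (3.6).

By Cauchy's estimate, $\mathbf g$ is $2\Lambda$-Lipschitz on every ball of radius $\rho/2$ centered on $\gamma$. Gronwall's inequality and (3.6) give, by induction on $j\le R$,

$$\|\Psi^j(\mathbf v)-\gamma(t+jh)\|\le e^{2\Lambda jh}\bigl(\|\mathbf v-\gamma(t)\|+j\rho x^{p+1}\bigr).$$

The flow started at $\Psi^j(\mathbf v)$ thus stays within $\rho/2$ of $\gamma$ until time $t+Rh$. Each of the $R$ errors (3.6) is amplified by at most $e^{2\Lambda Rh}$, and summing them gives (3.7). $\square$

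*Proof of Theorem 3.6.* For the upper bounds, use (3.7) with $h=1/R$, and fill any unused cycles with the rate zero. The pattern $(1)$ has order 1, which gives $C/m$. The pattern $((1+i)/2,(1-i)/2)$ lies in $S_{\pi/4}$ and has order 2, since its squares sum to zero. This gives $C/m^2$. If $\theta>\pi/4$, fix $R$ so that $x\le1/2$, and take the largest $p$ with $R\exp(C\log^3p)\le m$. Theorem 3.4 gives an error of at most $e^2R2^{-p}$, and the third bound follows.

For the lower bounds, let $\theta\le\pi/4$. Consider a network of type (I) with one sample $z=\sqrt\mu$, $d=0$, and with $w^0=1$. It is admissible in (3.8) for $0\le\mu\le1/2$. Suppose that some rates have error at most $\varepsilon<1/20$ on all these problems, that is,

$$|P(\mu)-e^{-\mu}|\le\varepsilon\quad(0\le\mu\le1/2),\qquad P(\mu)=\prod_{k<m}(1-\mu\eta_k). \tag{4.9}$$

We first bound $V=\sum_k|\eta_k|$. From $|P(1/2)-1|\le e^{V/2}-1$ we get $V\ge1/2$. If $V\ge10$, then at $\mu=1/(4V)$,

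$$|P(\mu)-1|\ge\mu V\cos\theta-(\mu V)^2>1/10,\qquad|e^{-\mu}-1|\le1/40,$$

contrary to (4.9). Hence $1/2\le V<10$.

Solving a Vandermonde system gives real numbers $a_1,a_2,a_3$ with

$$\sum_{j=1}^3a_j\log(1-j\zeta)=\zeta^2-\zeta^3+O(\zeta^4).$$

In particular $\sum_jja_j=0$. For $\zeta=te^{i\phi}$, the real part of the left side is

$$\psi(\zeta)=t^2\cos2\phi-t^3\cos3\phi+O(t^4).$$

If $\theta<\pi/4$, then $\psi(\zeta)\ge c|\zeta|^2$ for small $\zeta\in S_\theta$. If $\theta=\pi/4$, then $\psi(\zeta)\ge c|\zeta|^3$ for small $\zeta\in S_\theta$. Indeed, $\cos2\phi>0.3$ for $|\phi|\le\pi/5$, while $\cos2\phi\ge0$ and $-\cos3\phi>0.3$ for $\pi/5\le|\phi|\le\pi/4$.

Fix $\mu_0\in(0,1/6]$ so that the relevant estimate holds for $|\zeta|\le10\mu_0$. By (4.9),

$$\sum_k\psi(\mu_0\eta_k)=\sum_{j=1}^3a_j\bigl(\log|P(j\mu_0)|+j\mu_0\bigr)\le C\varepsilon. \tag{4.10}$$

Hölder's inequality gives $\sum_k|\eta_k|^2\ge V^2/m$ and $\sum_k|\eta_k|^3\ge V^3/m^2$. Both lower bounds follow. $\square$

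*Proof of Theorem 3.7.* Write $\mathbf v_j=\mathbf v^{m_jQ}$. In stage $p$ we apply Lemma 3.5 with $R=p$ and $h=1/p$. Then $x=4\Lambda/(p\cos\theta)$, and the right side of (3.7) is at most $e^{-p}$ for large $p$. So, for large $N$,

$$\|\mathbf v_{j+1}-\varphi_1(\mathbf v_j)\|\le e^{-N-j}\qquad\text{whenever }\|\mathbf v_j-\gamma(j)\|\le\tfrac14\rho e^{-2\Lambda}. \tag{4.11}$$

By (A2), $\mathbf v^*$ is fixed by $\varphi_1$ and $\|\varphi_1'(\mathbf v^*)\|<1$. Hence there are $\lambda\in(1/2,1)$ and $0<b<\rho e^{-2\Lambda}/8$ such that $\|\varphi_1(\mathbf v)-\mathbf v^*\|\le\lambda\|\mathbf v-\mathbf v^*\|$ when $\|\mathbf v-\mathbf v^*\|\le b$.

Choose $j_0$ with $\|\gamma(t)-\mathbf v^*\|<b/2$ for $t\ge j_0$. By (4.11) and Gronwall's inequality, $\mathbf v_{j_0}\to\gamma(j_0)$ as $N\to\infty$. Take $N$ so large that $\|\mathbf v_{j_0}-\mathbf v^*\|\le b$ and $e^{-N}\le(1-\lambda)b$. By induction, for all $j\ge j_0$,

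$$\|\mathbf v_{j+1}-\mathbf v^*\|\le\lambda\|\mathbf v_j-\mathbf v^*\|+e^{-N-j}\le b.$$

Thus $\|\mathbf v_j-\mathbf v^*\|\le C\lambda^j$. Theorem 3.4 gives $m_j\le\exp(C\log^3(N+j))$, and (3.10) follows.

By Lemma 3.5, every iterate in stage $p=N+j$ is within $C/p$ of some $\varphi_s(\mathbf v_j)$ with $0\le s\le1$. Hence the whole sequence tends to $\mathbf v^*$. $\square$

*Proof of Theorem 3.8.* We begin with (3.12). Under (3.11) we have $\mathbf g(\mathbf w)=H(\mathbf w-\mathbf w^*)$ and $\|\mathbf w^*\|\le\sqrt\kappa$. The flow contracts the distance to $\mathbf w^*$ by the factor $e^{-t/\kappa}$, so $\|\gamma(t)\|\le3\sqrt\kappa$. Assumption (A1) holds with

$$\rho=12\sqrt\kappa,\qquad b_q=15\sqrt\kappa\,\|\mathbf z^q\|^2+|d^q|\,\|\mathbf z^q\|,\qquad\Lambda=2.$$

Take $h=\cos\theta/16$ and the pattern $\alpha^{(p)}$. Then $x=1/2$, and all rates have modulus at most $1/16$. The ball $\|\mathbf w-\mathbf w^*\|\le3\sqrt\kappa$ lies within $5\sqrt\kappa<\rho/2$ of $\mathbf w^0$, so (3.6) holds on it. Choose $p\le C\log(\kappa/\varepsilon)$ with $\rho2^{-p}\kappa/h\le\varepsilon/2$. By induction the points $\Psi^k(\mathbf w^0)$ stay in this ball, and

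$$\|\Psi^k(\mathbf w^0)-\mathbf w^*\|\le2\sqrt\kappa\,e^{-kh/\kappa}+\varepsilon/2.$$

So $C\kappa\log(\kappa/\varepsilon)$ repetitions suffice. Each has at most $\exp(C\log^3p)$ cycles, which proves (3.12).

For (3.13), take one weight and two samples, with $z^1=z^2=\sqrt\mu$, $d^1=-\sqrt\mu$, and $d^2=\sqrt\mu$. These data satisfy (3.11) for $1/\kappa\le\mu\le1/2$, and $w^*=0$. One cycle maps $w$ to $(1-\mu\eta)^2w+\mu^2\eta^2$. Hence

$$w^{2m}=w^0\prod_{k<m}(1-\mu\eta_k)^2+\mu^2\sum_{k<m}\eta_k^2\prod_{k<j<m}(1-\mu\eta_j)^2. \tag{4.12}$$

Every $\eta_k^2$ has nonnegative real part, but the products can rotate the terms of the sum. We show that this rotation cannot produce cancellation for all $\mu$ at once.

Suppose (3.13) fails. Then along some sequence $\varepsilon\to0$, with $\kappa=\varepsilon^{-\delta}$, there are successful rates with $m\varepsilon\to0$. We may assume $m\le1/\varepsilon$. Put

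$$V=\sum_k|\eta_k|,\qquad s_k=\sum_{j>k}\eta_j,\qquad t_k=\sum_{j>k}|\eta_j|,\qquad M(R)=\sum_{k:\,t_k\le R}|\eta_k|^2.$$

Note that $t_k\cos\theta\le\operatorname{Re}s_k\le|s_k|\le t_k$. Comparing $w^0=0$ and $w^0=1$ at $\mu=1/\kappa$ gives $e^{-4V/\kappa}\le2\varepsilon$, so $V\ge\kappa$ for small $\varepsilon$. For $0<R<V$, the rates with $t_k\le R$ have total modulus greater than $R$. By the Cauchy–Schwarz inequality,

$$R^2/m\le M(R)\le m. \tag{4.13}$$

Fix an integer $b\ge8/\delta$, and let $R$ maximize $M(R)R^{-b}$ over $R\ge\kappa^{1/4}$. Comparison with the value at $\kappa^{1/4}$ gives $R\le\kappa^{1/4}m^{2/b}\le\kappa^{1/2}$. Moreover,

$$M(yR)\le y^bM(R)\qquad(y\ge1). \tag{4.14}$$

Let $\nu$ be the complex measure that places the mass $\eta_k^2/M(R)$ at $s_k/R$ for each $k$. By (4.14), the moduli of the masses in $\{|s|\le y\}$ sum to at most $(y/\cos\theta)^b$ for $y\ge1$. The real part of $\nu$ is a positive measure, and it gives mass at least $\cos2\theta>0$ to the closed unit disc.

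Take $w^0=0$ and $\mu=u/R$ with $1\le u\le2$. Since $|\eta_j|\le1$, the last product in (4.12) is $\exp(-2us+O(|s|/R))$, where $s=s_k/R$. From (4.12)–(4.14) we obtain

$$\Bigl|\int e^{-2us}\,d\nu(s)\Bigr|\le\frac{\varepsilon R^2}{M(R)}+\frac CR\le m\varepsilon+\frac CR\longrightarrow0. \tag{4.15}$$

Join the points $s_k/R$ by segments and extend this polygonal line horizontally to the right. The result is the graph over $[0,\infty)$ of a function that vanishes at $0$ and has Lipschitz constant at most $\tan\theta$. Along a subsequence, these graphs converge locally uniformly to a graph $\Gamma$ of the same kind, and the measures converge vaguely to a measure $\nu_\infty$ on $\Gamma$. The limit satisfies the same growth bound. It is nonzero, because its real part has mass at least $\cos2\theta$ on the closed unit disc.

By (4.15) and the growth bound, $\int e^{-2us}d\nu_\infty=0$ for $1\le u\le2$. By analyticity this holds for all $u>0$. Multiplying by $u^{j-1}e^{-2u}$ and integrating over $u$ gives

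$$\int(1+s)^{-j}\,d\nu_\infty(s)=0\qquad(j\ge b+1).$$

Push the finite measure $(1+s)^{-b-1}\nu_\infty$ forward by the injective map $s\mapsto1/(1+s)$. We get a nonzero measure on a Jordan arc that annihilates all polynomials. But polynomials are uniformly dense in the continuous functions on a Jordan arc, by Walsh's theorem, a special case of Mergelyan's theorem [19, Theorem 20.5]. This contradiction proves (3.13). $\square$

## 5. Numerical Example

Patterns of order 3 with angles tending to $\pi/4$ can be written down directly. By the Baker–Campbell–Hausdorff formula, a pattern with sum 1 has order 3 if

$$\sum_j\alpha_j^2=\sum_j\alpha_j^3=\sum_{j<l}(\alpha_j\alpha_l^2-\alpha_j^2\alpha_l)=0. \tag{5.1}$$

The last sum vanishes for every palindrome.

For an integer $k\ge2$, choose $\theta_k\in(\pi/4,\pi/3]$ with $4k|\cos2\theta_k|^3=\cos^23\theta_k$, and put $a=e^{i\theta_k}\cos2\theta_k/\cos3\theta_k$. Write $(a,\bar a)$ $k$ times, then $1$, then $(\bar a,a)$ $k$ times, and divide by the sum. This pattern satisfies (5.1). Since $|\cos2\theta_k|^3\le1/(4k)$, we have $\theta_k\to\pi/4$. For $k=2$ we may take $\theta_2=\pi/3$ and $a=e^{i\pi/3}/2$, which gives a pattern of length 9.

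Table 1 shows the error $|P(1/2)-e^{-1/2}|$ for the problem in (4.9), when $m$ cycles are filled with equally scaled copies of one pattern. The entries are evaluated from the product formula for $P$.

**Table 1:** Distance between the online and batch weights at time 1.

| Pattern | Half-angle | $m=18$ | $m=180$ |
|---|---|---|---|
| $(1)$ | $0$ | $4.3\times10^{-3}$ | $4.2\times10^{-4}$ |
| $((1+i)/2,(1-i)/2)$ | $\pi/4$ | $1.6\times10^{-4}$ | $1.6\times10^{-6}$ |
| Length 9, as above | $\pi/3$ | $1.2\times10^{-5}$ | $1.1\times10^{-8}$ |

## 6. Conclusion

For holomorphic sample gradients and predetermined rates, the angle $\pi/4$ decides how well online training can follow the batch flow. Below it, complex rates have the same worst-case order as positive ones. Above it, every polynomial order can be surpassed with all rates in the right half-plane. The same angle governs least squares training in the sense of Theorem 3.8, and it is the case $r=1$ of the threshold $\pi/(2r+2)$ for composition methods.

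The patterns of high order come from existence arguments with large constants, so we do not propose them for practical use. The fast rate (3.10) is proved at the ends of stages. The lower bound (3.13) lets $\kappa$ grow as an arbitrarily small power of $1/\varepsilon$. We have not determined the complexity of minimization for fixed $\kappa$ below the critical angle, or at the critical angle itself. We also do not know whether the length in Theorem 3.4 can be made polynomial in $p$.
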